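\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}

\newcommand{\zipper}{\textsc{Zipper}}
\newcommand{\arvada}{\textsc{Arvada}}
\newcommand{\eval}{\textsc{Eval}}
\newcommand{\shrink}{\textsc{Shrink}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cost}[1]{\lVert #1\rVert}
\newcommand{\lm}{{\vdash}}
\newcommand{\rmk}{{\dashv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\first}{\operatorname{first}}
\newcommand{\last}{\operatorname{last}}
\newcommand{\result}[1]{\medskip\noindent\textbf{\textsc{#1:}}}
\newcommand{\prf}{\smallskip\noindent\textbf{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$}

\title{Learning Ambiguous Input Grammars Exactly\\ from Rule-Covering Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
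This paper describes \zipper{}, a deterministic algorithm that recovers a context-free language exactly from a membership oracle and examples that exercise every rule. In this setting, the Existence Theorem for \arvada{} guarantees only that \emph{some} order of bubbles reaches the target, and it assumes that unsound merges can be recognized. \zipper{} needs neither an order nor a soundness check. It applies to every grammar, ambiguous or not, in which the yields of a nonterminal are interchangeable once $r$ symbols on each side are fixed, and in which the common part of two crossing phrases consists of at most $k$ phrases or letters. On examples of total length $n$ it runs in time $n^{O(r+k)}$. If soundness checks are available, the condition on crossing phrases can be dropped, which covers all congruential grammars. We prove that the exponent must grow linearly in both $r$ and $k$, and that unrestricted grammars require $n^{\Omega(n)}$ queries even with soundness checks.
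\end{abstract}

\section{Introduction}

A tester who wants the grammar of a program's inputs usually has two things at hand: some valid inputs, and a parser that accepts or rejects any string. \arvada{}, due to Kulkarni, Lemieux, and Sen~\cite{arvada}, learns a context-free grammar from exactly these. It groups sibling nodes in the examples' trees into \emph{bubbles}, and \emph{merges} the labels of nodes that appear interchangeable.

The main guarantee for \arvada{} is its Existence Theorem: if the examples exercise every rule of the target grammar, then some sequence of bubbles leads to the target language. Two things separate this statement from a learning algorithm. First, the sequence is read off the target's parse trees, which the learner does not have. Second, merges are assumed to be sound. Soundness is a claim about infinitely many strings, while a parser answers for one string at a time.

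In this paper we close both gaps for a large class of grammars, and show that they cannot be closed efficiently for all grammars. The class has two parameters. The \emph{radius} $r$ is the amount of neighboring text needed to make the yields of a nonterminal interchangeable. The \emph{overlap} $k$ measures how much two conflicting phrases can share. The congruential grammars of Clark~\cite{clark10}, which include the NTS grammars~\cite{nts}, have radius~1. Clark's algorithm learns them with the help of equivalence queries. The best-known exact learners that use only rule-covering examples and a parser are for finite automata~\cite{angluin81}, parenthesis grammars~\cite{sakamoto}, and simple deterministic grammars~\cite{tajima}. Our class allows inputs to have exponentially many parse trees of different shapes.

Our contributions are these, where $n$ is the total length of the examples:
\begin{itemize}
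\item We give \zipper{}, which learns every grammar of radius $r$ and overlap $k$ exactly, in deterministic time $n^{O(r+k)}$, with membership queries only.
\item We show that with yes/no soundness checks, time $n^{O(r)}$ suffices whatever the overlap.
\item We prove that both exponents are optimal up to constant factors, and that for unrestricted grammars no learner improves on exhaustive search by more than a constant factor in the exponent.
\end{itemize}

\section{Motivating Example}
\label{sec:example}

Consider the ambiguous grammar $\G_e$ with rules
\[
E\to E\,\texttt{+}\,E \;\mid\; \texttt{(}\,E\,\texttt{)} \;\mid\; \texttt{1}.
\]
The single example \texttt{(1+1)} exercises all three.

A string is an expression exactly when three conditions hold. Its parentheses balance. It starts with \texttt{1} or \texttt{(} and ends with \texttt{1} or \texttt{)}. Finally, each later symbol is \texttt{1} or \texttt{(} if and only if the symbol before it is \texttt{+} or \texttt{(}. Exchanging one expression for another inside any string affects none of these conditions, so all expressions are interchangeable.

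\subsection{Walkthrough}

\subsubsection{Merging without an order}
In \texttt{1+1+1}, the two occurrences of \texttt{1+1} conflict, and a learner that keeps one tree per string must choose between them. \zipper{} keeps a pool containing all concatenations of a bounded number of substrings of the examples. It treats two pool strings as merged until it finds a context in which the oracle separates them. Every sound merge is therefore present from the start. The task is to find all the unsound ones.

\subsubsection{Hidden mistakes}
An unsound merge can be very hard to expose. Suppose the oracle accepts all strings of some length except one, $w$. Replacing a letter by the corresponding letter of $w$ is unsound, yet it is harmless in all contexts but one. Section~\ref{sec:eval} turns this into a lower bound for grammars of radius~1. Interchangeability alone is thus not enough.

\subsubsection{Bounding the overlap}
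The grammar $\G_e$ has a second property. When two expressions cross, their common part is a prefix of one and a suffix of the other. It meets all three conditions above, so it is a single expression. We will show that a property of this kind confines all the suspect merges in a smallest mistake to one short window.

\subsubsection{Searching around a window}
Windows can be enumerated, but the text around them can still be long. \zipper{} shortens a string from the window outward, consuming symbols on both sides. This process is a finite automaton with two input tapes. By analyzing that automaton, \zipper{} computes a few strings for each window such that, if any mistake remains, the oracle's answers on these strings reveal one.

\section{Technique}
\label{sec:technique}

We first state the problem precisely. The target $\G$ is a context-free grammar with terminal alphabet $\Sigma$ and nonempty language $L$. Rules may have any length, and $\eps$-rules and unit rules are allowed. A finite set $S\subseteq L$ \emph{covers} $\G$ if every rule occurs in some parse tree of some string in $S$. We take $\Sigma$ to be the set of letters in $S$, and put $n=2+\sum_{s\in S}|s|$. A \emph{membership query} asks whether a string is in $L$. A \emph{soundness check} asks whether the language of a given grammar is contained in $L$. This is the condition that defines a valid merge in~\cite{arvada}.

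Fix $r\ge1$ and two new symbols $\lm,\rmk$. A \emph{word} is a string over $\Sigma\cup\{\lm,\rmk\}$. A \emph{sentence} is a word $\lm^r s\,\rmk^r$ with $s\in L$, and its parse trees are those of $s$. Write $u\equiv v$ if, for all words $x,y$, either both or neither of $xuy$ and $xvy$ are sentences. This is a congruence.

An occurrence of $u$ in a word has \emph{margins} $(a,b)$ if $a$ is the $r$ symbols before it and $b$ the $r$ symbols after it. For a nonterminal $A$, the triple $(a,A,b)$ is \emph{admissible} if some parse tree of a sentence has an $A$-node whose yield has margins $(a,b)$.

\paragraph*{Radius} $\G$ has \textbf{\emph{radius}} $r$ if $aub\equiv avb$ whenever $(a,A,b)$ is admissible and $A$ derives the terminal strings $u$ and $v$.

\paragraph*{Overlap} A \emph{phrase} of a sentence is an occurrence of a string $u$, with margins $(a,b)$, such that $A$ derives $u$ for some admissible $(a,A,b)$. A phrase need not be a node in any parse tree of that sentence. Two occurrences \emph{cross} if they share a position and neither contains the other. $\G$ has \textbf{\emph{overlap}} $k$ if, whenever two phrases of a sentence cross, their common part can be cut into at most $k$ pieces, each a phrase or a single letter. An \emph{$(r,k)$-grammar} has radius $r$ and overlap $k$.

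\subsection{Main Algorithm}

Let $K$ consist of all substrings of the examples, including $\eps$, together with $\lm$ and $\rmk$. The \emph{cost} $\cost{w}$ of a word is the least number of elements of $K$ whose concatenation is $w$. We use the constants
\begin{align*}
g&=2r+6, & d&=2g+8,\\
c&=d+g+3, & t&=2c+2r+5k+15.
\end{align*}
The \emph{pool} $P$ is the set of words of cost at most $c$.

\zipper{} maintains a finite set $C$ of contexts. For $u,v\in P$, write $u\sim v$ if, for every $(x,y)\in C$, both or neither of $xuy$ and $xvy$ are sentences. On $P$, $u\equiv v$ always implies $u\sim v$.

A \emph{reduction} is a pair $(u,v)$ of pool words with $u\sim v$ and $\cost{v}\le\cost{u}-3$. We call $u$ a \emph{redex}. A word with no redex as a substring is \emph{irreducible}. Applying a reduction gives a \emph{step} $xuy\to xvy$. The step is \emph{faulty} if exactly one of its two sides is a sentence. Its context $(x,y)$ then separates $u$ from $v$.

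\begin{algorithm}
\caption{\zipper{}}
\label{alg:main}
\begin{algorithmic}[1]
\Require examples $S$, a membership oracle, $r$, $k$
\State $C\gets\{(\eps,\eps)\}$
\Repeat
  \State compute $\sim$ from $C$ by membership queries
  \State run Tests 1--4 in order, until one returns a context
  \State add the returned context, if any, to $C$
\Until{no test returns a context}
\State \Return the grammar of Section~\ref{sec:output}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} has the following guarantee.

\result{Exact Learning Theorem} Let $r\ge1$ and $k\ge0$, and let $S$ cover an $(r,k)$-grammar with language $L$. Given $S$, $r$, $k$, and a membership oracle for $L$, \zipper{} halts in time $n^{O(r+k)}$ and returns a context-free grammar whose language is exactly $L$.

\smallskip\noindent\textbf{Proof Outline:} Take a cheapest word with a faulty step. If it also has a step that is not faulty, the two steps overlap and the rest of the word is irreducible. Test~3 detects this. Otherwise every step from the word is faulty, and the overlap bound confines all its redexes to one window. Test~4 detects this. So when all tests pass, every reduction is sound.

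\result{Sound-Check Theorem} Let $S$ cover a grammar of radius $r$ and arbitrary overlap. Given $S$, $r$, membership queries, and soundness checks, a deterministic learner returns a grammar for $L$ in time $n^{O(r)}$.

\smallskip
The checks return no counterexamples, and the bound depends only on $n$ and $r$. The Appendix proves both theorems.

\subsection{Evaluating a Word from the Inside Out}

The tests use the procedure $\eval(x,z,y)$ of Algorithm~\ref{alg:eval}. It tries to decide whether $xzy$ is a sentence while storing only a \emph{buffer} $z$ of bounded cost. Every choice is made by a fixed rule that looks only at the buffer.

When the buffer gets too costly, \eval{} tries to shrink both of its ends. The left call to \shrink{} moves symbols from the end of $x$ to the front of $h$. The right call moves symbols from the front of $y$ to the end of $h$. The \emph{current word} is the unread part of $x$, then the buffer, then the unread part of $y$. It changes only by steps.

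\begin{algorithm}
\caption{Evaluation with a bounded buffer}
\label{alg:eval}
\begin{algorithmic}[1]
\algrenewcommand\algorithmicindent{0.8em}
\Function{Eval}{$x,z,y$}
\Loop
  \While{$z$ contains a redex} apply a step inside $z$ \EndWhile
  \If{$\cost{z}\le 2d$}
    \If{$x\ne\eps$} move the last symbol of $x$ into $z$
    \ElsIf{$y\ne\eps$} move the first symbol of $y$ into $z$
    \Else{} \Return whether $z$ is a sentence \label{ln:verdict}
    \EndIf
  \Else
    \State $z_1\gets$ shortest prefix of $z$ of cost $d$
    \State $z_2\gets$ shortest suffix of $z$ of cost $d$
    \State write $z=z_1z_0z_2$
    \State $(h_1,\mathit{ok}_1)\gets$ \Call{Shrink}{$z_1$, left}
    \State $(h_2,\mathit{ok}_2)\gets$ \Call{Shrink}{$z_2$, right}
    \If{neither $\mathit{ok}_1$ nor $\mathit{ok}_2$} \Return \texttt{False} \label{ln:giveup}
    \EndIf
    \State $z\gets h_1z_0h_2$ \label{ln:update}
  \EndIf
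\EndLoop
\EndFunction
\Function{Shrink}{$h$, side}
\Loop
  \If{$h$ is a redex} $h\gets$ a cheapest $h'\sim h$ \label{ln:reduce}
  \EndIf
  \If{$\cost{h}\le g+2$} \Return $(h,\texttt{True})$ \EndIf
  \If{$\cost{h}=c$ or this side is exhausted}
    \State \Return $(h,\texttt{False})$
  \EndIf
  \State move the next symbol on this side into $h$
\EndLoop
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Testing the Merges}
\label{sec:tests}

To \emph{audit} a step $z\to z'$ in a context $(x,y)$, \zipper{} queries both sides of $xzy\to xz'y$, and both sides of every step of the current word in the run of $\eval(x,z',y)$. If one of these steps is faulty, the audit returns that step's context.

\subsubsection*{Test 1 (consistency)}
Look for $u\sim v$ and a symbol $\sigma$ such that $\sigma u,\sigma v\in P$ are separated by some $(x,y)\in C$, and return $(x\sigma,y)$. Do the same for $u\sigma$ and $v\sigma$, returning $(x,\sigma y)$. If nothing is returned, $\sim$ is \emph{consistent}.

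\subsubsection*{Test 2 (cheap words)}
Query both sides of every step from every word of $P$. Return the context of a faulty one.

\subsubsection*{Test 3 (conflicts)}
For each $z$ with $\cost{z}\le2c$ and each pair of steps $z\to z'$, $z\to z''$, search for irreducible $x,y$ with $\eval(x,z',y)\ne\eval(x,z'',y)$. If such pairs exist, audit both steps in one of them.

\subsubsection*{Test 4 (isolated windows)}
For each $z$ with $c<\cost{z}\le t$ and each step $z\to z'$, search for $x,y$ such that $\eval(x,z',y)$ accepts and every occurrence of a redex in $xzy$ lies inside $z$. If such pairs exist, audit the step in one of them.

\smallskip
The searches range over infinitely many pairs. The Appendix reduces them to problems on finite automata.

\subsection{Building the Grammar}
\label{sec:output}

Let $\first(w)$ and $\last(w)$ be the first and last $r$ symbols of $w$. The output grammar has a start symbol $T'$ and nonterminals $[a,u,b,b']$, where $a,b,b'$ are words of length $r$ and $u\in\Sigma^*$ has cost at most 5. Such a nonterminal derives strings that can replace $u$ between the margins $a$ and $b$. Its last component passes a right margin to its left neighbor. The rules are
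\begin{align}
[a,\sigma,b,\first(\sigma b)]&\to\sigma, \label{eq:leaf}\\
[a,u,b,b'']&\to[a,u_1,b',b'']\,[\last(au_1),u_2,b,b'], \label{eq:join}\\
T'&\to[\lm^r,u,\rmk^r,b']. \label{eq:start}
\end{align}
Rule~\eqref{eq:leaf} is included for $\sigma\in\Sigma\cup\{\eps\}$. Rule~\eqref{eq:join} is included when $u=u_1u_2$ or $(au_1u_2b,\,aub)$ is a reduction. Rule~\eqref{eq:start} is included when $u\in L$.

\section{Evaluation}
\label{sec:eval}

Our evaluation is mathematical. It addresses three questions:
\begin{enumerate}[label=RQ\arabic*., wide=0pt, leftmargin=*]
\item Which familiar grammars do the theorems cover?
\item Can the bound on the radius be removed?
\item Can the bound on the overlap be removed without soundness checks?
\end{enumerate}

\subsection{Benchmarks}

For RQ1 we place four kinds of grammar.
\begin{itemize}
\item \textbf{Congruential grammars.} All yields of a nonterminal are interchangeable in every context, so the radius is~1. Several start symbols can be joined under a new one, whose only margins are $(\lm,\rmk)$.
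\item \textbf{Deterministic finite automata.} In the left-linear grammar of such an automaton, every phrase directly follows $\lm$, so no two cross. If $u$ and $v$ reach the same state, then $\lm u\equiv\lm v$. This is a $(1,0)$-grammar.
\item \textbf{Parenthesis grammars} with distinct right-hand sides. Phrases are bracketed blocks, and a block determines its nonterminal wherever it occurs. These are $(1,0)$-grammars.
\item \textbf{Ambiguous expressions.} By Section~\ref{sec:example}, $\G_e$ is a $(1,1)$-grammar. Here every occurrence of an expression in a sentence is a phrase, because replacing it by \texttt{1} gives a sentence with an $E$-node at that place.
\end{itemize}

\subsection{Performance Analysis}

The answers to RQ2 and RQ3 are negative. The next two theorems hold even for randomized learners that succeed with probability $1/2$. They also hold under the stricter notion of coverage in~\cite{arvada}, where one parse tree is fixed for each example.

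\result{Radius Theorem} For each fixed $r\ge2$, learning $(r,0)$-grammars from covering examples requires $\Omega(n^{r-1})$ queries, even if soundness checks are allowed. With no bound on the radius, $n^{\Omega(n)}$ queries are required, already for right-linear grammars without $\eps$-rules or unit rules.

\result{Overlap Theorem} For each fixed $k\ge3$, learning $(1,k)$-grammars from covering examples and membership queries requires $\Omega(n^{(k+2)/4})$ queries.

\smallskip
Exhaustive search matches the bound $n^{\Omega(n)}$. Under the stricter coverage, and without $\eps$-rules or unit rules, the examples' trees have fewer than $2n$ inner nodes in total. So there are $n^{O(n)}$ candidate labeled forests, one of which induces $\G$. The disjoint union of those induced grammars that pass a soundness check generates $L$.

\section{Discussion and Threats to Validity}

The Existence Theorem is stated for arbitrary context-free grammars, while our upper bounds assume bounded radius. The Radius Theorem shows that some restriction is the price of an efficient algorithm. It does not show that ours is the only possible one. In particular, we do not claim to cover all simple deterministic grammars or all substitutable languages.

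\zipper{} is a different algorithm from \arvada{}, and does not output a bubble order for it. Its exponents are large, and we have not implemented it. It takes $r$ and $k$ as inputs, and promises nothing if they are wrong or if the examples miss a rule.

\section{Related Work}

GLADE~\cite{glade}, \arvada{}~\cite{arvada}, and their successors~\cite{treevada,li26,arefin26} infer grammars from examples and a black-box parser, and measure accuracy experimentally. V-Star~\cite{vstar} has exactness theorems for visibly pushdown languages. They rely on equivalence queries, which the tool simulates by sampling.

Our learning model goes back to Angluin~\cite{angluin81}, who learns finite automata from a representative sample and membership queries. It was carried over to parenthesis languages by Sakamoto~\cite{sakamoto}, to tree languages by Besombes and Marion~\cite{besombes}, and to simple deterministic languages by Tajima et al.~\cite{tajima}. The last of these finds informative queries by testing its own hypotheses for equivalence, an idea that Test~3 shares. Test~1 is the consistency check of $L^*$~\cite{angluin87}. Our lower bounds use the standard adversary argument of~\cite{angluin88}.

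The closest target class is Clark's~\cite{clark10}. We take from his learner the plan of partitioning substrings by test contexts and refining the partition. His contexts come from a teacher's counterexamples, whereas ours are computed. Substitutable languages~\cite{clarkeyraud} and their fixed-window generalization~\cite{yoshinaka} are identifiable in the limit from examples alone, because in them one shared context already certifies a merge. Our margins follow the windows of~\cite{yoshinaka}. Kanazawa~\cite{kanazawa23} surveys learners for broader classes, which converge on an infinite stream of examples but do not halt with a correct answer on a covering set.

The study of irreducible contexts by one-turn pushdown machines comes from the equivalence algorithms of Autebert and Boasson~\cite{autebert} and of Kanazawa and Kapp\'e~\cite{kk}. Their machines are built from a known grammar, and those of~\cite{kk} can have exponentially many states. \eval{} has polynomial size and is built from merges that may still be wrong. Test~3 examines critical pairs in the sense of Knuth and Bendix~\cite{kb}, using two published theorems on two-tape automata~\cite{fg,hk}.

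\section{Conclusion}

We described \zipper{}, which turns rule-covering examples and a parser into an exactly correct grammar, in polynomial time for fixed radius and overlap. Bounded radius removes the need for a bubble order, and bounded overlap removes the need for soundness checks. The lower bounds show that neither parameter can be dropped.

\appendices
\section{Proofs of Exactness and Optimality}

This appendix proves the two upper bounds of Section~\ref{sec:technique} and the two lower bounds of Section~\ref{sec:eval}.

\subsection{Definitions}

\textbf{Cost}: The set $K$ is closed under substrings and contains every symbol. Hence a substring never costs more than the whole word, adding a symbol raises the cost by at most one, and
\begin{equation}
\cost{x}+\cost{u}+\cost{y}-2\le\cost{xuy}\le\cost{x}+\cost{u}+\cost{y}.
\label{eq:cost}
\end{equation}
By~\eqref{eq:cost}, \emph{every step strictly lowers the cost of the word}. Since $|K|\le n^2$, at most $n^{2j}$ words have cost at most $j$, and each has length at most $jn$. Costs are computed by dynamic programming. We write $\mu(w)$ for the least cost of a word $w'\equiv w$.

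\textbf{Rigid Words}: A reduction $(u,v)$ is \emph{true} if $u\equiv v$. The set of true reductions does not depend on $C$, and their steps are never faulty. A word is \emph{rigid} if it contains no left side of a true reduction. Irreducible words are rigid, and so are substrings of rigid words. The learner can recognize irreducible words. Rigidity is used only in the analysis.

\textbf{Runs and Spans}: A \emph{run} in a parse tree is the root, or a nonempty sequence of consecutive siblings. Its \emph{span} is the concatenation of their yields. A node expanded by an $\eps$-rule has one leaf child, labeled $\eps$. Every node counts as its own ancestor. A node ``starts'' and ``ends'' where its yield does. An empty sequence of siblings spans $\eps$, which has cost~0.

\textbf{Two-Tape Automata}: In a deterministic two-tape automaton, the state determines which tape is read next, and the state and the symbol read determine the next state. Each tape ends in an end marker. A pair is accepted if the automaton reads both tapes fully and ends in a final state. To read a context $(x,y)$, we put the reversal of $x$ on the first tape and $y$ on the second. We use two published results.
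\begin{itemize}
\item Equivalence of two such automata is decidable in deterministic polynomial time~\cite{fg}.
\item Two inequivalent such automata differ on a pair whose total length is at most their total number of states~\cite{hk}; see also~\cite[Theorem~2]{worrell}.
\end{itemize}
Together they \emph{find} a distinguishing pair in polynomial time. First find the lengths of the two components, then fix the symbols one at a time. For each candidate choice, restrict both automata to the choices made so far by a product construction, and test whether they still differ.

\textbf{Filters}: Let $R\subseteq P$ be a set of nonempty words, and let $z$ be a word. A deterministic automaton with $|P|+1$ states can read $x$ from right to left and check that no occurrence in $xz$ of a word of $R$ starts in $x$. After reading a suffix $x'$, it stores the longest prefix of $x'z$ that is in $P$. This suffices because $P$ is closed under substrings. There is a symmetric filter for $zy$.

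\subsection{Proofs}

Until we reach the lower bounds, $S$ covers $\G$, and $\G$ has radius $r$.

\result{Span Lemma} Suppose a run in a parse tree of a sentence has span $u$ with margins $(a,b)$.
\begin{enumerate}[label=(\alph*)]
\item The labels of the run derive some $\theta\in K$ with $aub\equiv a\theta b$.
\item If $6\le\cost{u}\le10$, then $(aub,a\theta b)$ is a true reduction.
\item If $aub$ is rigid, then $\cost{u}\le5$.
\end{enumerate}
In particular, no rigid word of cost greater than $c$ is a sentence.

\prf (a) The labels $X_1\cdots X_j$ of the run are the start symbol or a part of some right-hand side. By coverage, they also label a run in a tree of an example. Let $\theta_1,\dots,\theta_j$ be the yields there, so that $\theta=\theta_1\cdots\theta_j\in K$. Replace the subtrees of the given run by those from the example, one at a time. Terminal leaves do not change. Each other replacement happens in a parse tree, so the node's current margins are admissible. They lie within the stretch from $a$ to $b$. By the definition of radius, the replacement preserves the $\equiv$-class of that stretch.

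(b) We have $\cost{aub}\le2r+10\le c$. By~\eqref{eq:cost},
\[
\cost{a\theta b}\le\cost{a}+1+\cost{b}\le\cost{aub}-\cost{u}+3\le\cost{aub}-3 .
\]

(c) Suppose $\cost{u}\ge6$. Among the runs within or below the given one whose spans cost at least 6, take one whose subtrees have the fewest nodes. It is not a single leaf. It is not a single inner node, since that node's children have the same span. So it splits into two runs with spans of cost at most 5, and its own span costs at most 10. With its margins, this span is a substring of $aub$. By (b), $aub$ is not rigid.

Applying (c) to the root shows that a rigid sentence costs at most $2r+5\le c$. \done

\smallskip
The next lemma explains why one of the two calls to \shrink{} succeeds.

\result{Absorption Lemma} Let $xzy$ be a sentence in which each of $x$, $z$, $y$ is rigid. Let $z=z_1z_0z_2$ with $|z_1|,|z_2|\ge2r+1$. Then at least one of the following holds.
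\begin{enumerate}
\item[(L)] Some suffix $x'$ of $x$ has $\mu(x'z_1)\le g$, and $\mu(x''z_1)\le\cost{z_1}+g$ for every suffix $x''$ of $x'$.
\item[(R)] Some prefix $y'$ of $y$ has $\mu(z_2y')\le g$, and $\mu(z_2y'')\le\cost{z_2}+g$ for every prefix $y''$ of $y'$.
\end{enumerate}

\prf Fix a parse tree. Let $\rho$ be the $(r+1)$-th position of $z$, and $\rho'$ the $(r+1)$-th from its end. Each has at least $r$ symbols on both sides, so each is a leaf. A run strictly between $\rho$ and $\rho'$ has its margins inside $z$. By the Span Lemma, its span costs at most~5.

Let $N$ be the highest ancestor of $\rho$ that is followed by at least $r$ symbols of $z_1$. Let $N'$ be the highest ancestor of $\rho'$ that is preceded by at least $r$ symbols of $z_2$. We claim that the part of $z_1$ after $N$, or the part of $z_2$ before $N'$, costs at most $r+5$.

Consider the lowest common ancestor of $\rho$ and $\rho'$, and its children $M\ni\rho$ and $M'\ni\rho'$. Then $N$ is at or below $M$, and $N'$ is at or below $M'$. If $N\ne M$, the right siblings of $N$ lie strictly between $\rho$ and $\rho'$. The parent of $N$ is followed by fewer than $r$ symbols of $z_1$. So these siblings and fewer than $r$ further symbols cover the part of $z_1$ after $N$. The case $N'\ne M'$ is symmetric. If $N=M$ and $N'=M'$, the siblings between them lie strictly between $\rho$ and $\rho'$ and cover the part of $z_1$ after $N$. This proves the claim.

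By symmetry, assume that the part of $z_1$ after $N$ costs at most $r+5$. We prove (L). The left margin of $N$ starts at or before the first position of $z$. Let $x'$ be the possibly empty suffix of $x$ such that $x'z_1$ starts with this margin. Both margins of $N$ lie in $x'z_1$. Replacing the yield of $N$ by the word $\theta$ of the Span Lemma gives
\[
\mu(x'z_1)\le r+1+(r+5)=g .
\]

Now let $x''$ be a proper suffix of $x'$. If $|x''|<2r$, then $\cost{x''z_1}\le\cost{z_1}+g$ directly. Otherwise let $\lambda$ be the $r$-th position from the end of $x$. It is a leaf below $N$, and it is preceded by at least $r$ symbols of $x''$. Let $N''$ be the highest ancestor of $\lambda$ that is preceded by at least $r$ symbols of $x''$. Since $x''\ne x'$, the node $N''$ is strictly below $N$.

The left siblings of $N''$ end before $\lambda$, so together with their margins they lie inside $x$. Their span therefore costs at most 5. The parent of $N''$ is preceded by fewer than $r$ symbols of $x''$. So the part of $x''$ before $N''$ costs at most $r+5$. Since $N''$ contains $\lambda$, the part of $x''z_1$ after $N''$ costs at most $r+\cost{z_1}$. Both margins of $N''$ lie in $x''z_1$. Replacing its yield by an element of $K$ gives
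\[
\mu(x''z_1)\le(r+5)+1+(r+\cost{z_1})=\cost{z_1}+g ,
\]
as required. \done

\result{Evaluation Lemma}
\begin{enumerate}[label=(\alph*)]
\item \eval{} always halts. For each $z$, one can build in time $n^{O(c+\cost{z})}$ a deterministic two-tape automaton for the pairs $(x,y)$ such that $\eval(x,z,y)$ accepts.
\item If $\eval(x,z,y)$ accepts, its steps lead from $xzy$ to a sentence.
\item Suppose that $\sim$ is consistent, $x$ and $y$ are rigid, and no step made by $\eval(x,z,y)$ is faulty. Then it accepts if and only if $xzy$ is a sentence.
\end{enumerate}

\prf (a) When $\cost{z}>2d$, the words $z_1$ and $z_2$ exist, and they are disjoint because otherwise $\cost{z}\le2d$. Inside \shrink{}, $h$ never costs more than $c$, so it stays in $P$. At line~\ref{ln:update} at least one call has succeeded. By~\eqref{eq:cost},
\[
\cost{h_1z_0h_2}\le\cost{z_0}+(g+2)+c=\cost{z_0}+2d-3<\cost{z}.
\]
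So each iteration of the main loop returns, lowers the buffer's cost, or reads a symbol into a buffer of cost at most $2d$. Hence \eval{} halts. At the start of each iteration, the buffer costs at most the larger of its initial cost and $2d+1$.

A configuration thus consists of a line number, a constant number of flags, and a constant number of words of cost $O(c+\cost{z})$. Take as states the configurations about to read a symbol, together with an accepting and a rejecting state. Transitions are computed by running the procedure up to its next read. Line~\ref{ln:verdict} is reached only after both end markers have been read. It is tabulated by querying the words of cost at most $2d$.

(b) \eval{} accepts only at line~\ref{ln:verdict}, where the buffer is the whole current word.

(c) No step is faulty, so the current word is a sentence exactly when the original one is. The verdict at line~\ref{ln:verdict} is therefore correct. It remains to show that line~\ref{ln:giveup} does not reject a sentence.

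Consider an iteration that calls \shrink{} while the current word is a sentence. The buffer is irreducible, the unread parts are rigid, and $|z_1|,|z_2|\ge d\ge2r+1$. So the Absorption Lemma applies. The two calls do not affect each other, and by symmetry we may assume (L).

For $0\le i\le|x'|$, let $x_i$ be the suffix of $x'$ of length $i$, and let $\tau_i$ be a cheapest word with $\tau_i\equiv x_iz_1$. Then $\cost{\tau_i}\le d+g$. Let $h^{(i)}$ be the value of $h$ in the left call just after line~\ref{ln:reduce}, when $i$ symbols have been read. We show by induction that $h^{(i)}\sim\tau_i$ for as long as the call continues.

First, $h^{(0)}\sim z_1\equiv\tau_0$. Suppose $h^{(i)}\sim\tau_i$. After line~\ref{ln:reduce}, $h$ is not a redex, so
\begin{equation}
\cost{h^{(i)}}\le\cost{\tau_i}+2\le c-1 .
\label{eq:track}
\end{equation}
If $i<|x'|$, the call therefore does not fail here. Unless it succeeds, it reads the next symbol $\sigma$. Both $\sigma h^{(i)}$ and $\sigma\tau_i$ are in $P$, and consistency gives
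\[
h^{(i+1)}\sim\sigma h^{(i)}\sim\sigma\tau_i\equiv\tau_{i+1}.
\]
This completes the induction. If the call reaches $i=|x'|$, then $\cost{\tau_i}\le g$, and~\eqref{eq:track} gives $\cost{h^{(i)}}\le g+2$. So the call succeeds at that point or earlier. \done

\smallskip
The overlap is used only through the next lemma.

\result{Gap Lemma} Let $\G$ have overlap $k$. Suppose that $xumu'y$ is rigid and that
\[
w_1=xvmu'y,\quad w_2=xumv'y,\quad w_3=xvmv'y
\]
are sentences. Then $\cost{m}\le2r+5k+15$.

\prf We may assume $|m|\ge2r+1$. Let $\rho$ be the $(r+1)$-th position of $m$, and $\rho'$ the $(r+1)$-th from its end.

In a parse tree of $w_1$, let $N$ be the highest ancestor of $\rho$ that ends at or before $\rho'$. If $N$ is the root, only $r$ symbols follow it. Otherwise its parent ends after $\rho'$. The right siblings of $N$ start after $\rho$, so with their margins they lie in the rigid word $mu'y$, and their span costs at most~5. In both cases the part of $m$ after $N$ costs at most $r+5$.

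Symmetrically, in a parse tree of $w_2$, let $N'$ be the highest ancestor of $\rho'$ that starts at or after $\rho$. The part of $m$ before $N'$ costs at most $r+5$.

The yield of $N$ and its margins lie in $xvm$, which is a prefix of $w_3$. The yield of $N'$ and its margins lie in $mv'y$, which is a suffix of $w_3$. So each is a phrase of $w_3$ or a single letter. Their common part $I$ lies between $\rho$ and $\rho'$, inclusive.

Either $I$ is empty, or it equals one of the two yields, or the two yields cross. In the last case both have at least two letters and so are phrases. In all cases $I$ consists of at most $k+1$ phrases or letters. Each such phrase, with its margins, lies in the rigid word $m$. By admissibility, it is also the yield of a node, with those margins, in a parse tree of some sentence. Part (c) of the Span Lemma bounds its cost by~5.

Every position of $m$ is before $N'$, in $I$, or after $N$. Hence $\cost{m}\le2(r+5)+5(k+1)$. \done

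\result{Detection Lemma} If $\G$ is an $(r,k)$-grammar and none of Tests 1--4 returns a context, then every reduction is true.

\prf By Test~1, $\sim$ is consistent. Suppose some reduction is not true. Then some step is faulty. Let $w$ be a cheapest word from which there is a faulty step. By Test~2, $\cost{w}>c$. Minimality has two consequences.
\begin{enumerate}
\item[\textbf{P1}] If two steps from $w$ use disjoint occurrences, then both results are sentences or neither is. Indeed, each result is cheaper than $w$, and so has a non-faulty step to the word in which both replacements are made.
\item[\textbf{P2}] If $w=xzy$ with $x,y$ rigid, and $z\to z'$, then $\eval(x,z',y)$ accepts exactly when $xz'y$ is a sentence. Indeed, all its steps start from words cheaper than $w$, so part (c) of the Evaluation Lemma applies.
\end{enumerate}

\textbf{Case 1: some step from $w$ is not faulty.} Take one faulty and one non-faulty step from $w$. Exactly one of their results is a sentence, so by P1 their occurrences intersect. Write $w=xzy$, where $z$ is the union of the two occurrences. Then $\cost{z}\le2c$. Let $z\to z'$ and $z\to z''$ be the two steps.

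A redex inside $x$ or $y$ would be disjoint from both occurrences. By P1, its result would agree with both of theirs, which is impossible. So $x$ and $y$ are irreducible. By P2, $\eval(x,z',y)\ne\eval(x,z'',y)$.

Test~3 therefore finds some irreducible pair $(\tilde x,\tilde y)$ on which the two verdicts differ, and audits both steps there. If the audits met no faulty step, then by the Evaluation Lemma each verdict would tell whether $\tilde xz\tilde y$ is a sentence, and the verdicts would agree. So Test~3 returns a context, a contradiction.

\textbf{Case 2: every step from $w$ is faulty.} Then $w$ is rigid. Since $\cost{w}>c$, it is not a sentence. So every step from $w$ produces a sentence.

Suppose $w=xumu'y$, where $(u,v)$ and $(u',v')$ are reductions. Then $xvmu'y$ and $xumv'y$ are sentences. So is $xvmv'y$, because the step to it from $xvmu'y$ is not faulty. By the Gap Lemma, $\cost{m}\le2r+5k+15$.

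Take an occurrence of a redex in $w$ that starts leftmost, and one that ends rightmost. Whether or not they are disjoint, the stretch from the start of the first to the end of the second costs at most $t$. If it costs at most $c$, extend it within $w$, one symbol at a time, until it costs $c+1$. This gives $w=xzy$ with $c<\cost{z}\le t$ and every occurrence of a redex inside $z$. Choose any step $z\to z'$. By P2, $\eval(x,z',y)$ accepts.

Test~4 therefore finds some pair $(\tilde x,\tilde y)$ for this step. Every occurrence of a redex in $\tilde xz\tilde y$ lies inside $z$, and $z$ is rigid. So $\tilde xz\tilde y$ is rigid. It costs more than $c$, so it is not a sentence. But the audited steps lead from it to a sentence, by part (b) of the Evaluation Lemma. One of them is faulty, and Test~4 returns a context, a contradiction. \done

\result{Output Lemma} If every reduction is true, the grammar of Section~\ref{sec:output} generates $L$.

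\prf \emph{It generates only strings of $L$.} We show by induction on derivations that if $[a,u,b,b']$ derives $w$, then $b'=\first(wb)$ and $awb\equiv aub$. This is clear for~\eqref{eq:leaf}. For~\eqref{eq:join}, let the two children derive $w_1$ and $w_2$. Then $w_2b$ begins with $b'$, so $b''=\first(w_1w_2b)$. The induction hypotheses for the two children, followed by the side condition of the rule, give
\[
aw_1w_2b\equiv au_1w_2b\equiv au_1u_2b\equiv aub .
\]
By~\eqref{eq:start}, every string derived from $T'$ is in $L$.

\emph{It generates all of $L$.} Suppose a run $R$ in any parse tree of $\G$ has span $w$ with margins $(a,b)$. We claim that the labels of $R$ derive some $u$ with $\cost{u}\le5$ such that $[a,u,b,\first(wb)]$ derives $w$. We use induction on the number of nodes in the subtrees of $R$. A leaf is handled by~\eqref{eq:leaf}, and a single inner node by the run of its children.

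Otherwise split $R$ into runs $R_1,R_2$ with spans $w_1,w_2$. The margins of $R_1$ are $(a,\first(w_2b))$, and induction gives a string $u_1$. Replace the subtrees of $R_1$ by subtrees spanning $u_1$. In the new parse tree, $R_2$ has margins $(\last(au_1),b)$, and induction gives $u_2$. After the same replacement for $R_2$, the run $R$ has span $u_1u_2$ with margins $(a,b)$.

If $\cost{u_1u_2}\le5$, take $u=u_1u_2$. Otherwise $6\le\cost{u_1u_2}\le10$, and we take $u=\theta$ from parts (a) and (b) of the Span Lemma. In both cases~\eqref{eq:join} proves the claim. At the root we get $u\in L$, and~\eqref{eq:start} applies. \done

\medskip\noindent\textbf{Proof of the \textsc{Exact Learning Theorem}:} Each context added to $C$ splits a class of $\sim$. So the loop of Algorithm~\ref{alg:main} runs at most $|P|\le n^{2c}$ times. When it ends, the Detection and Output Lemmas show that the returned grammar generates $L$.

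For the running time, note that $c,t=O(r+k)$. The tests consider $n^{O(r+k)}$ words and steps. In Test~3, restrict the automata for $z'$ and $z''$ to irreducible contexts by taking products with the two filters for the set of redexes and the empty middle word. Then find a distinguishing pair as described in the Definitions.

In Test~4, no redex contains $z$, because $\cost{z}>c$. So the condition on redexes says that none in $xz$ starts in $x$ and none in $zy$ ends in $y$. Take the product of the automaton for $z'$ with these two filters, and find a shortest accepting path.

Both searches take time $n^{O(r+k)}$ and return pairs of that length. Steps lower the cost, so every word in an audit is at most $n$ times as long as the first one. Test~1 lengthens an existing context by one symbol, and does so at most $|P|$ times. Hence all contexts and queries have length $n^{O(r+k)}$. Finally, the output grammar has size $n^{O(r)}$. \done

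\medskip\noindent\textbf{Proof of the \textsc{Sound-Check Theorem}:} Keep Tests 1--3 and replace Test~4 as follows. For each $z$ with $\cost{z}=c+1$ and each step $z\to z'$, let $Q$ be the number of states of the automaton for $z'$. Put $\ell=Q(|P|+1)^2$ and
\[
\Lambda=\{xzy:\ \eval(x,z',y)\text{ accepts},\ |x|+|y|\le\ell\}.
\]

The set $\Lambda$ has a linear grammar of size $n^{O(r)}$. To build it, add a length counter to the automaton and use the states as nonterminals. The initial state derives $z$. A transition from $p$ to $p'$ on $\sigma$ gives $p'\to\sigma p$ or $p'\to p\sigma$, according to the tape, with end markers erased. The start symbol derives the final states.

To decide whether $\Lambda$ contains a non-sentence, first test in polynomial time whether $\Lambda\subseteq\lm^r\Sigma^*\rmk^r$. If so, erase $\lm$ and $\rmk$ and make a soundness check. If there is a non-sentence, find a corresponding pair $(x,y)$ by fixing its lengths and then its symbols, repeating this decision for each candidate choice. Audit $z\to z'$ in $(x,y)$. The audited steps lead from a non-sentence to a sentence, so a context is returned.

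In the Detection Lemma, only Case~2 used Test~4 or the overlap. In that case $w$ is rigid, $\cost{w}>c$, and every step from $w$ gives a sentence. Write $w=xzy$, where $z$ contains a redex and $\cost{z}=c+1$, and choose a step $z\to z'$. By P2, $\eval(x,z',y)$ accepts.

Take the product of the automaton for $z'$ with the two filters for $z$ and the left sides of \emph{true} reductions. The learner need not know this automaton. It has at most $\ell$ states and accepts $(x,y)$. So it accepts some $(\tilde x,\tilde y)$ with $|\tilde x|+|\tilde y|\le\ell$. Since $z$ is rigid and no redex contains $z$, the word $\tilde xz\tilde y$ is rigid. It costs more than $c$, so it is a non-sentence in $\Lambda$. The new test therefore returns a context.

The rest of the preceding proof applies unchanged. Now every word that is enumerated has cost $O(r)$. \done

\result{Adversary Lemma} Let $L_0$ be a language, and let $L_w$, for $w\in W$, be distinct targets presented with the same examples. Suppose each permitted query has the same answer for $L_w$ as for $L_0$, for all but at most one $w$. Then a learner that succeeds on each $L_w$ with probability at least $1/2$ needs at least $|W|/2-1$ queries.

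\prf Suppose the learner makes at most $Q$ queries on each target. Fix its random choices, and answer up to $Q$ queries according to $L_0$. All but at most $Q$ targets give these same answers. They lead to the same output, which is correct for at most one of them. So the success probability, averaged over $W$, is at most $(Q+1)/|W|$. \done

\medskip\noindent\textbf{Proof of the \textsc{Radius Theorem}:} Let $m=r-1$, and let $\Gamma$ be an alphabet of size $q\ge m$. Let $W$ be the set of strings $w=w_1\cdots w_m$ of distinct letters of $\Gamma$. Take four further letters $\mathtt p,\mathtt s,\mathtt e,\mathtt f$. The grammar $\G_w$ has start symbol $T$ and the following rules, for all $\gamma\in\Gamma$, $0\le i\le m$, and $1\le j\le m$:
\begin{gather*}
T\to\mathtt pA\mid\mathtt pB\mid\mathtt sB\mid\mathtt sM_0\mid\mathtt pM_i,\\
A\to\gamma A\mid\mathtt e,\qquad B\to\gamma B\mid\mathtt f,\\
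M_{j-1}\to w_jM_j,\qquad M_i\to\mathtt f,\qquad M_m\to\mathtt e .
\end{gather*}
Its language is $L_w=L_0\cup\{\mathtt sw\mathtt e\}$, where
\[
L_0=\mathtt p\Gamma^*\mathtt e\cup\mathtt p\Gamma^*\mathtt f\cup\mathtt s\Gamma^*\mathtt f .
\]

The examples are $\mathtt p\gamma\mathtt e$, $\mathtt s\gamma\mathtt f$, $\mathtt p\gamma\mathtt f$ for all $\gamma\in\Gamma$, together with $\mathtt{pf}$, $\mathtt{sf}$, $\mathtt{pe}$. So $n=9q+8$. Parse $\mathtt p\gamma\mathtt e$ through $A$, and $\mathtt s\gamma\mathtt f$ and $\mathtt{pf}$ through $B$. Parse $\mathtt pw_j\mathtt f$ through $M_{j-1}$ and $M_j$, $\mathtt{sf}$ through $M_0$, and $\mathtt{pe}$ through $M_m$. These trees use every rule.

Every admissible right margin is $\rmk^r$. So all phrases of a sentence end at the same place, and the overlap is~0. For the radius, take an admissible $(a,X,\rmk^r)$ and a yield $u$ of $X$. We check that the contexts completing $au\rmk^r$ to a sentence do not depend on $u$.
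\begin{itemize}
\item If $X=T$, or $a$ contains $\mathtt p$ or $\mathtt s$, the only such context supplies the missing copies of $\lm$. This includes every $X=M_i$, since at most $r$ letters precede an $M_i$-node.
\item Otherwise $a\in\Gamma^r$, which does not occur in $\mathtt sw\mathtt e$. The contexts are the pairs $(x,\eps)$ with $x\in\lm^r\mathtt p\Gamma^*$ if $X=A$, and with $x\in\lm^r\{\mathtt p,\mathtt s\}\Gamma^*$ if $X=B$.
\end{itemize}

A membership query distinguishes $L_w$ from $L_0$ only if it asks about $\mathtt sw\mathtt e$. A soundness check on a language $H$ does so only if $H\setminus L_0=\{\mathtt sw\mathtt e\}$. So the Adversary Lemma applies, with $|W|=q!/(q-m)!$. For fixed $r$ this is $\Omega(n^{r-1})$. For $m=q$ it is $q!=n^{\Omega(n)}$. \done

\medskip\noindent\textbf{Proof of the \textsc{Overlap Theorem}:} Let $m=k+2\ge5$ and $q\ge m$. Take disjoint alphabets $\Gamma_1,\dots,\Gamma_m$, each with one letter called zero and $q$ others. Let $L_0=\Gamma_1\cdots\Gamma_m$, and let $W$ consist of its $q^m$ strings with no zero. For $w\in W$, the grammar has start symbol $A_{1,m}$ and rules
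\begin{align*}
A_{i,i}&\to\gamma &&(\gamma\in\Gamma_i,\ \gamma\ne w_i),\\
A_{i,j}&\to\gamma A_{i+1,j} &&(i<j,\ \gamma\in\Gamma_i),\\
A_{i,j}&\to A_{i,j-1}\gamma &&(i<j,\ \gamma\in\Gamma_j).
\end{align*}

By induction on $j-i$, the nonterminal $A_{i,j}$ derives all of $\Gamma_i\cdots\Gamma_j$ except $w_i\cdots w_j$. So the language is $L_w=L_0\setminus\{w\}$. All yields of $A_{i,j}$ are completed to sentences by the same contexts, namely all ways to fill the other positions. So the radius is~1. Crossing phrases share at most $m-2=k$ letters, so the overlap is~$k$.

Let $S$ consist of the strings of $L_0$ with at most four nonzero letters. Then $S\subseteq L_w$, and $n=O(q^4)$ for fixed $k$. The rule $A_{i,i}\to\gamma$ occurs in a tree of any string with $\gamma$ at position $i$. The rule $A_{i,j}\to\gamma A_{i+1,j}$ occurs in a tree of any string with $\gamma$ at position $i$ and zero at position $j$. The third kind of rule is symmetric. Letting three other positions vary and setting the rest to zero gives each rule at least $(q+1)^3$ suitable examples. There are at most $m^2(q+1)\le(q+1)^3$ rules, so we can greedily assign a different example to each.

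A membership query distinguishes $L_w$ from $L_0$ only if it asks about $w$. The Adversary Lemma gives the bound $q^m/2-1=\Omega(n^{(k+2)/4})$. \done

\subsection{Commentary}

The two cases of the Detection Lemma separate two kinds of mistake. When a faulty step competes with a non-faulty one, the learner's own reductions disagree, and it can compute a disagreement whatever the overlap. When all steps from a word are faulty, they agree with one another. The learner must then reach such a word by enumerating windows, or with the help of a soundness check. The hidden string in the Overlap Theorem shows that some such expense cannot be avoided.

\end{document}
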